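# The Price of Lipschitz Continuity in Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized smoothing certificates can be enlarged when the base classifier is Lipschitz, and the gain depends on how small its Lipschitz constant can be made. We determine this constant in the worst case, up to logarithmic factors. If some base classifier certifies radius $R$ with noise $\sigma$ in dimension $d$, where $\sigma\le R\le\sigma\sqrt d$, then one with Lipschitz constant $O(\sigma^{1/2}d^{1/4}R^{-3/2})$ certifies $R/2$. We construct two-class tasks that require such a constant, whatever the architecture or training method. On these tasks, for $R$ of order $\sigma$, Lipschitz certificates add at most $\sigma d^{-1/4}\,\mathrm{polylog}\,d$ to the standard radius, and local Lipschitz constants at noisy inputs are large as well. The construction gives two Gaussian mixtures with identity covariance that are almost mutually singular, yet at Wasserstein distance $d^{-1/4}\,\mathrm{polylog}\,d$. We also find how much the constant improves when the smoothing noise is reduced.

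## 1 INTRODUCTION

Small input perturbations can change the prediction of a neural network (Szegedy et al., 2014). Two leading ways of ruling this out are to bound the Lipschitz constant of the network (Tsuzuku et al., 2018) and to average it over Gaussian noise, which is called randomized smoothing (RS) (Lecuyer et al., 2019; Cohen et al., 2019).

Delattre et al. (2024, 2025) combine the two. They derive larger RS radii for an $L$-Lipschitz base classifier and observe that training with noise lowers the measured local Lipschitz constants. They propose certified local constants as a way to close the gap between certified and empirical robustness.

For two classes, such a certificate adds at most $1/(2L)$ to the standard radius. The reach of the approach therefore depends on how small $L$ can be for a base classifier that still works. On clean inputs the answer is simple: two classes certified at radius $R$ are $2R$ apart, so $L=1/(2R)$ suffices. A base classifier, however, is evaluated on noisy inputs. We show that the noisy classes can be far closer together than the clean ones while remaining almost perfectly distinguishable.

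Our contributions are as follows.

- We construct tasks certified at radius $R$ whose noisy classes are at Wasserstein distance $\sigma^{-1/2}R^{3/2}d^{-1/4}$, up to logarithms (Theorem 1).
- We convert every base classifier into one with the matching Lipschitz constant (Theorem 2). The two bounds still match when part of the noise may be given up (Corollary 1).
- We deduce limits on every certificate computed from the class probability and a Lipschitz constant, and a lower bound on local constants (Corollaries 2 and 3).

The longer proofs are in the Appendix.

## 2 BACKGROUND & RELATED WORK

A base classifier is a measurable map $F:\mathbb R^d\to\Delta^{c-1}$ into the probability simplex over $c$ classes. It is *hard* if its values are vertices. Its Lipschitz constant on a set $\mathcal B$ is
$$L(F,\mathcal B)=\max_k\ \sup_{x\ne x'\in\mathcal B}\frac{|F_k(x)-F_k(x')|}{\|x-x'\|},\qquad L(F)=L(F,\mathbb R^d).$$
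Norms are Euclidean and $B(x,\rho)$ is a closed ball. We write $Z$ for a standard Gaussian vector of the appropriate dimension and $\gamma_s$ for the law of $sZ$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$.

Total variation distance is denoted $\mathrm{TV}$. The Wasserstein distance $W_2(P,Q)$ is the minimum of $(\mathbb E\|V_1-V_2\|^2)^{1/2}$ over couplings of $V_1\sim P$ and $V_2\sim Q$. The letter $C$ denotes absolute constants, which may change from line to line.

### 2.1 Lipschitz classifiers

Separated classes can be fitted by Lipschitz functions (Yang et al., 2020; Béthune et al., 2022); see Brau et al. (2026) for a survey of Lipschitz networks. Bubeck and Sellke (2021) prove lower bounds on the Lipschitz constant of models that interpolate noisy labels with a limited number of parameters. Our lower bound holds for all functions, and the labels carry no noise.

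### 2.2 Randomized smoothing

The smoothed classifier is $\tilde F^\sigma(x)=\mathbb E\,F(x+\sigma Z)$. Salman et al. (2019) and Levine et al. (2019) show that, unless $\tilde F_k^\sigma$ is identically $0$ or $1$,
$$\Phi^{-1}\circ\tilde F_k^\sigma\ \text{ is }1/\sigma\text{-Lipschitz}.\tag{1}$$
In particular, $\tilde F_k^\sigma$ itself is always $1/\sigma$-Lipschitz. At a point $x$ with label $y$, (1) gives the radius $R_{\rm mono}=\sigma\Phi^{-1}(\tilde F_y^\sigma(x))$. We work with exact probabilities throughout.

**Definition 1.** A *task* is a finite set of labelled points. A base classifier $F$ *certifies it at radius $R$ with noise $\sigma$* if $\tilde F_y^\sigma(x)\ge\Phi(R/\sigma)$ for each of its points $(x,y)$.

The closest earlier results take $L$ as given. Delattre et al. (2024) bound the Lipschitz constant of $\tilde F^\sigma$ in terms of $L$ and $\sigma$, and find the combination most useful when $\sigma L$ is of order one. Delattre et al. (2025) bound the local constant of $\Phi^{-1}\circ\tilde F_k^\sigma$ and obtain the radii $R_{\rm monoLip}$ and $R_{\rm multiLip}$. We know of no earlier result showing that $\sigma L$ must grow with the dimension for every successful base classifier.

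### 2.3 Transport, codes and noise sensitivity

Bhagoji et al. (2019) use optimal transport to bound the robustness of all classifiers at once. Concentration of measure gives another general bound (Mahloujifar et al., 2019). In our setting, it says that a hard classifier with error $\bar\Phi(R/\sigma)$ under noise can be fooled on half of the noisy samples by a perturbation of length $R$. The perturbations in our example are polynomially shorter.

The exponent $1/4$ also governs the Gaussian surface area of convex sets (Ball, 1993; Nazarov, 2003). Nazarov's polytope is one classifier with a large boundary, but it does not exclude better classifiers for the same data. Jung and Gao (2026) compare other distances between Gaussian mixtures.

Our construction combines three known ideas:

- random codes for Gaussian noise and soft covering (Poltyrev, 1994; Wyner, 1975);
- secret sharing along a formula (Shamir, 1979; Benaloh and Leichter, 1988);
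- the recursive majorities with doubly exponential arities of Mossel and O'Donnell (2003).

Codes were used to build computationally hard robust learning tasks by Degwekar et al. (2019). The obstruction here is unconditional.

## 3 THE LIPSCHITZ CONSTANT REQUIRED BY SMOOTHING

We allow the Lipschitz classifier to give up a fraction $\theta$ of the noise variance. From now on,
$$\sigma\le R\le\sigma\sqrt d,\qquad 0\le\theta\le\tfrac12,\qquad \sigma_\theta=\sigma\sqrt{1-\theta},\qquad \beta=\theta+\frac{R}{\sigma\sqrt d}.$$
The main case is $\theta=0$.

### 3.1 A task whose noisy classes nearly touch

**Theorem 1.** *There is an absolute constant $C$ such that, for all $d,\sigma,R,\theta$ as above, there are finitely supported probability measures $\mu_1,\mu_2$ on $\mathbb R^d$ with the following properties.*

1. *A hard classifier certifies the task $\{(x,y):x\in\operatorname{supp}\mu_y\}$ at radius $R$ with noise $\sigma$.*
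2. *For every $s\ge\sigma_\theta$,*
$$W_2(\mu_1*\gamma_s,\ \mu_2*\gamma_s)\le\Delta:=C\,R\sqrt\beta\,\log^C(3+1/\beta).$$

Take $d\ge2$, $\sigma=1$, $\theta=0$ and $R=\sqrt{2\log d}$. The theorem gives Gaussian mixtures $P,Q$ with identity covariance such that
$$\mathrm{TV}(P,Q)\ge1-1/d\qquad\text{and}\qquad W_2(P,Q)\le d^{-1/4}\,\mathrm{polylog}\,d.$$
The label survives noise of length $\sqrt d$, and any perturbation shorter than $R$ made before the noise. It is erased by a perturbation of length about $d^{-1/4}$ made after the noise.

We outline the construction for $\sigma=1$, ignoring logarithms. Let $N$ be large.

*Erasure blocks.* We encode one symbol in $w\approx N^2$ coordinates. The symbol can be read if the noise in the block has norm at most $\sqrt w$. It is statistically hidden if this norm is larger by about $1/\sqrt w$. The norm fluctuates on the scale $1$, so about half of the blocks are erased. About a $1/N$ fraction of the others can be erased by a radial push of length $1/N$.

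*A fragile formula.* We build a formula of threshold gates on $J\approx N^2$ blocks. With high probability the readable blocks satisfy it, but $O(\log N)$ well-chosen pushes make it false. A single majority gate would require about $\sqrt J$ pushes.

*Secret sharing.* The label is shared among the blocks according to this formula. It can be reconstructed before the pushes. After them, the two classes have almost the same law.

The dimension is $wJ\approx N^4$ and the total push is about $1/N$. Repeating the construction about $R^2$ times gives radius $R$.

### 3.2 A matching base classifier

**Theorem 2.** *Let $0<\eta\le1/2$. For every base classifier $F$, with any number of classes, there is a base classifier $G$ with*
$$L(G)\le\frac{44}{\eta R\sqrt\beta}$$
*such that, for all $x$ and $y$,*
$$\tilde F_y^\sigma(x)\ge\Phi(R/\sigma)\quad\Longrightarrow\quad\tilde G_y^{\sigma_\theta}(x)\ge\Phi\big((1-\eta)R/\sigma\big).$$

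We obtain $G$ by smoothing $F$ slightly and then rescaling and clipping its Gaussian quantiles. The room for extra smoothing comes from the familiar $1/\sqrt d$ tolerance of a Gaussian to changes of variance, which also appears in Súkeník et al. (2022). In its simplest form, Pinsker's inequality gives
$$\mathrm{TV}\big(\gamma_1,\gamma_{\sqrt{1+u}}\big)\le u\sqrt d/2\quad\text{in }\mathbb R^d,\qquad u\ge0.\tag{2}$$

For Gaussian mixtures $P,Q$ with identity covariance, convolving with $\gamma_\tau$ and using (1) and (2) gives $\mathrm{TV}(P,Q)\le W_2(P,Q)/\tau+\tau^2\sqrt d$. Hence $\mathrm{TV}(P,Q)\ge1/2$ forces $W_2(P,Q)\ge d^{-1/4}/8$. The mixtures above attain this elementary bound up to logarithms.

### 3.3 The optimal constant

Let $L^\star$ be the infimum of the numbers $L$ with the following property: every task in $\mathbb R^d$ that can be certified at radius $R$ with noise $\sigma$ can be certified at radius $R/2$ with noise $\sigma_\theta$ by an $L$-Lipschitz base classifier.

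**Corollary 1.**
$$\frac{1}{C R\sqrt\beta\,\log^C(3+1/\beta)}\ \le\ L^\star\ \le\ \frac{176}{R\sqrt\beta}.$$
*For $\theta=0$, this gives $L^\star=\sigma^{1/2}d^{1/4}R^{-3/2}$ up to logarithmic factors.*

*Proof.* For the upper bound, take $\eta=1/4$ in Theorem 2 and note that $\frac34\sqrt{1-\theta}>\frac12$.

For the lower bound, use the task of Theorem 1. Let $Y$ be uniform on $\{1,2\}$ and let $X\sim\mu_Y$. For $s\ge\sigma_\theta$, let $(V_1,V_2)$ be an optimal coupling of the noisy classes. Every $L$-Lipschitz $G$ satisfies
$$\mathbb E\,\tilde G_Y^s(X)=\frac12+\frac12\,\mathbb E\big[G_1(V_1)-G_1(V_2)\big]\le\frac12+\frac{L\Delta}{2}.\tag{3}$$
Certifying $R/2$ with noise $\sigma_\theta$ makes the left side at least $\Phi(1/2)>2/3$. Thus $L\ge1/(3\Delta)$. ∎

## 4 CONSEQUENCES FOR CERTIFICATION

In this section there are two classes, and $X,Y,V_1,V_2$ are as in the last proof.

### 4.1 Gain of Lipschitz certificates

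Fix a noise level $s$ and a Lipschitz bound $L>0$. Let $p\in(1/2,1)$ be the smoothed probability of the correct class. Let $U$ be uniform on $[-\frac1{2L},\frac1{2L}]$ and independent of a scalar $Z$. Define $R_{\rm ramp}$ by
$$\mathbb P(sZ+U\le R_{\rm ramp})=p.$$
The distribution function of $U$ is the ramp that solves the control problem of Delattre et al. (2025).

**Proposition 1.** *Every valid radius that depends only on $(p,L,s)$ is at most $R_{\rm ramp}$. So are $R_{\rm monoLip}$ and $R_{\rm multiLip}$, for every value $\rho\ge0$ of their neighborhood parameter. Moreover, $R_{\rm ramp}\le R_{\rm mono}+1/(2L)$.*

One might hope to choose a very smooth classifier, accept a low confidence, and recover the radius through the better certificate. On our task this fails.

**Corollary 2.** *Suppose $\Delta<R/11$, which holds when $\beta$ is below an absolute constant. Let $\sigma_\theta\le s\le\sigma$ and let $G$ be $L$-Lipschitz. If $R_{\rm ramp}\ge R/2$ at every point of the task of Theorem 1, then*
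$$L\ge\frac1{6\Delta}\qquad\text{and}\qquad R_{\rm ramp}-R_{\rm mono}\le3\Delta\ \text{ at every point of the task.}$$

*Proof.* Since $s\le R$, every point has
$$p-\tfrac12\ \ge\ \tfrac12\,\mathbb P\big(|Z|\le\tfrac14\big)\,\mathbb P\big(|U|\le\tfrac R4\big)\ \ge\ \tfrac1{11}\min(1,LR/2).$$
By (3), the right side is at most $L\Delta/2$. As $\Delta<R/11$, the minimum must equal $1$, so $L\ge2/(11\Delta)$. Proposition 1 gives the second claim. ∎

For $R=\sigma$ and $\theta=0$, the gain is at most $\sigma d^{-1/4}\,\mathrm{polylog}\,d$, even with the exact Lipschitz constant and unrestricted retraining. When $R\ll\sigma\sqrt d$, a gain comparable to $R$ requires giving up a constant fraction of the variance.

### 4.2 Local Lipschitz constants

The large constant in Corollary 2 is not confined to a rare region.

**Corollary 3.** *Let $s\ge\sigma_\theta$ and $\varepsilon>0$, and put $\rho=\Delta/\sqrt\varepsilon$. Every base classifier $G$ with $\mathbb E\,\tilde G_Y^s(X)\ge1-\varepsilon$ satisfies*
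$$\mathbb P\Big(L\big(G,B(X+sZ,\rho)\big)\ge\frac1{2\rho}\Big)\ge1-5\varepsilon.$$

*Proof.* The nonnegative variable $1-G_1(V_1)+G_1(V_2)$ has mean at most $2\varepsilon$. Hence $G_1(V_1)-G_1(V_2)\ge1/2$ except with probability $4\varepsilon$. Also, $\|V_1-V_2\|\le\rho$ except with probability $\varepsilon$. When both hold, the bound holds at $V_1$ and at $V_2$. Finally, $X+sZ$ has the law of $V_Y$, with $Y$ independent of the coupling. ∎

This covers every accurate classifier obtained by noise training or denoising. A ball around the clean input inherits the bound once it contains $B(X+sZ,\rho)$. Much smaller balls say almost nothing about the smoothed classifier. Indeed, a ball of radius $s\sqrt d/2$ has exponentially small mass under every translate of $\gamma_s$, so $G$ can be made constant on it with a negligible change in $\tilde G^s$.

## 5 CONCLUSION

Up to logarithms, the Lipschitz constant needed to preserve a smoothing certificate is $R^{-1}\big(\theta+R/(\sigma\sqrt d)\big)^{-1/2}$. At a fixed noise level and a radius of order $\sigma$, it grows as $d^{1/4}$, and the gain from Lipschitz certificates can vanish with the dimension.

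These are worst-case statements. The tasks are synthetic and the constants are large, so the result does not contradict the gains measured on images. It shows that a general guarantee of such gains must use some property of the data or a reduction of the noise. Whether the logarithmic factors can be removed remains open.

## References

- K. Ball. The reverse isoperimetric problem for Gaussian measure. *Discrete Comput. Geom.*, 1993.
- J. Benaloh and J. Leichter. Generalized secret sharing and monotone functions. *CRYPTO*, 1988.
- L. Béthune et al. Pay attention to your loss: understanding misconceptions about Lipschitz neural networks. *NeurIPS*, 2022.
- A. N. Bhagoji, D. Cullina and P. Mittal. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.
- F. Brau, G. Piras, M. Pintor and B. Biggio. Lipschitz thinking: ten years of certifiable-by-design robust neural networks. arXiv:2610.06252, 2026.
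- S. Bubeck and M. Sellke. A universal law of robustness via isoperimetry. *NeurIPS*, 2021.
- J. Cohen, E. Rosenfeld and J. Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.
- A. Degwekar, P. Nakkiran and V. Vaikuntanathan. Computational limitations in robust classification and win-win results. *COLT*, 2019.
- B. Delattre, A. Araujo, Q. Barthélemy and A. Allauzen. The Lipschitz-variance-margin tradeoff for enhanced randomized smoothing. *ICLR*, 2024.
- B. Delattre, P. Caillon, Q. Barthélemy, E. Fagnou and A. Allauzen. Bridging the theoretical gap in randomized smoothing. *AISTATS*, 2025. arXiv:2504.02412.
- J. Jung and C. Gao. Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures. arXiv:2602.03202, 2026.
- B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.
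- M. Lecuyer et al. Certified robustness to adversarial examples with differential privacy. *IEEE S&P*, 2019.
- A. Levine, S. Singla and S. Feizi. Certifiably robust interpretation in deep learning. arXiv:1905.12105, 2019.
- S. Mahloujifar, D. Diochnos and M. Mahmoody. The curse of concentration in robust learning. *AAAI*, 2019.
- E. Mossel and R. O'Donnell. On the noise sensitivity of monotone functions. *Random Structures & Algorithms*, 2003.
- F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.
- G. Poltyrev. On coding without restrictions for the AWGN channel. *IEEE Trans. Inform. Theory*, 1994.
- H. Salman et al. Provably robust deep learning via adversarially trained smoothed classifiers. *NeurIPS*, 2019.
- A. Shamir. How to share a secret. *Commun. ACM*, 1979.
- P. Súkeník, A. Kuvshinov and S. Günnemann. Intriguing properties of input-dependent randomized smoothing. *ICML*, 2022.
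- C. Szegedy et al. Intriguing properties of neural networks. *ICLR*, 2014.
- Y. Tsuzuku, I. Sato and M. Sugiyama. Lipschitz-margin training. *NeurIPS*, 2018.
- A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inform. Theory*, 1975.
- Y.-Y. Yang et al. A closer look at accuracy vs. robustness. *NeurIPS*, 2020.

## A Appendix

### A.1 Standard tools

A *threshold formula* is a rooted tree in which each inner node, or gate, has a threshold $t$ between $1$ and its number of children. A set $S$ of leaves satisfies a leaf if it contains it. It satisfies a gate if it satisfies at least $t$ of its children, and it satisfies the formula if it satisfies the root.

**Lemma 1** (Shamir, 1979; Benaloh and Leichter, 1988). *Let $q$ be a prime larger than the arity of every gate. A secret $y\in\mathbb F_q$ can be randomly encoded into shares $a_j\in\mathbb F_q$, one per leaf, with the following property. If $S$ satisfies the formula, then $(a_j)_{j\in S}$ determines $y$. Otherwise, the law of $(a_j)_{j\in S}$ does not depend on $y$.*

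In this scheme the root holds $y$. A gate holding $v$ draws a uniform polynomial of degree less than $t$ with constant term $v$, and gives its value at $i$ to its $i$-th child.

We use the following Gaussian estimates. For $Z$ in $\mathbb R^d$ and $u\ge0$,
$$\mathbb P(\|Z\|>\sqrt d+u)\le e^{-u^2/2},\qquad \mathbb P\big(\|Z\|^2-d\ge2\sqrt{du}+2u\big)\le e^{-u}.\tag{4}$$
The second is from Laurent and Massart (2000). For $u,v\ge0$ and $a\ge1$,
$$\phi(1+v)\le\bar\Phi(v)\le\frac{2\phi(v)}{1+v},\qquad \bar\Phi(u+v)\le e^{-uv}\bar\Phi(u),\qquad \bar\Phi(a)\ge e^{-3a^2}.\tag{5}$$

Finally, Stirling's formula and the Berry–Esseen theorem give absolute constants $b\in(0,1)$ and $k_*$ such that, for $k\ge k_*$, $p\in[\frac18,\frac34]$ and $t=\lceil kp\rceil$,
$$\mathbb P(\mathrm{Bin}(k,p)\ge t)\in[\tfrac14,\tfrac34],\qquad \mathbb P(\mathrm{Bin}(k,p)=t)\ge\frac b{\sqrt k},\qquad \max_j\mathbb P(\mathrm{Bin}(k-1,p)=j)\le\frac1{b\sqrt k}.\tag{6}$$

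In Sections A.2 to A.4, $N$ is a real number larger than a suitable absolute constant.

### A.2 A fragile formula

**Lemma 2.** *There is an absolute constant $A$ with the following property. Suppose that leaves receive i.i.d. states. A leaf may be* readable, exposed *or* marked, *where readable leaves and marked leaves are always exposed. Assume*
$$\mathbb P(\text{exposed})\in[\tfrac14,\tfrac34],\qquad \mathbb P(\text{marked})\ge\frac1{4N},\qquad \mathbb P(\text{exposed, not readable})\le\frac1{N\log^AN}.$$
*Then there is a threshold formula with $J\le N^2\log^CN$ leaves and arities below $N^2$ such that each of the following holds with probability at least $1-N^{-50}$.*

*(a) The readable leaves satisfy the formula.*

*(b) There is a set $I$ of at most $C\log N$ marked leaves such that the exposed leaves outside $I$ do not satisfy the formula.*

*Proof.* Fix an integer $K\ge\max(k_*,8/b^2)$. Put
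$$h=\lceil\log_2\log_2N\rceil,\qquad k_i=\big\lceil KN^{2^{-i}}\big\rceil\quad(0\le i\le h).$$
Then $k_i\le2KN^{2^{-i}}$ and $k_h\le2K$.

**The lower levels.** Leaves have height $0$. For a node of height $i$, let $p_i$, $m_i$ and $g_i$ be the probabilities that it is exposed, marked, and exposed but not readable, respectively. For $i<h$, a node of height $i+1$ has $k_i$ children and threshold $t_i=\lceil k_ip_i\rceil$. Call it

- readable if at least $t_i$ children are readable;
- exposed if at least $t_i$ children are exposed;
- marked if exactly $t_i$ children are exposed and at least one of them is marked.

By induction, a marked node stops being exposed when one suitable marked leaf below it is removed. By (6), $p_i\in[\frac14,\frac34]$ for all $i$.

**Marked nodes become common.** We claim that $m_i\ge1/k_i$. This holds for $i=0$ because $K\ge4$. If it holds for $i$, then
$$m_{i+1}=\mathbb P(\mathrm{Bin}(k_i,p_i)=t_i)\Big(1-\big(1-\tfrac{m_i}{p_i}\big)^{t_i}\Big)\ge\frac b{\sqrt{k_i}}\big(1-e^{-m_ik_i}\big)\ge\frac b{2\sqrt{k_i}}.$$
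The choice of $K$ gives $2\sqrt{k_i}/b\le KN^{2^{-i-1}}\le k_{i+1}$, which proves the claim. In particular, $m_h\ge1/(2K)$.

**Exposed nodes are usually readable.** The derivative in $p$ of $\mathbb P(\mathrm{Bin}(k,p)\ge t)$ is $k\,\mathbb P(\mathrm{Bin}(k-1,p)=t-1)$. So (6) gives $g_{i+1}\le g_i\sqrt{k_i}/b$ whenever $g_i\le1/8$. The factors $\sqrt{k_i}/b$ exceed $1$, and their product over $i<h$ is at most
$$K^hN\le KN(\log_2N)^{\log_2K}.$$
Take $A=1+\log_2K$. For large $N$, induction gives $g_i\le1/(8K)$ for all $i\le h$.

**The root.** Give the root $n=\lceil1600K^2\log N\rceil$ children of height $h$, and threshold $\lceil n(p_h-\frac1{4K})\rceil$. A child is readable with probability at least $p_h-\frac1{8K}$. It is exposed and unmarked with probability at most $p_h-\frac1{2K}$.

By Hoeffding's inequality, the number of readable children reaches the threshold except with probability $e^{-n/(32K^2)}\le N^{-50}$. This is (a). With the same bound on the failure probability, the number of exposed unmarked children is below the threshold. Removing one suitable leaf below each marked child then gives (b), with $|I|\le n$.

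Finally, $J=n\prod_{i<h}k_i\le n(2K)^hN^2\le N^2\log^CN$, and every arity is $O(N)$. ∎

### A.3 Erasure blocks

Set
$$w=\lceil N^2\log^{2A+4}N\rceil,\qquad \kappa=\frac{200\log N}{\sqrt w},\qquad \rho_0=\sqrt w,\qquad \rho_1=\rho_0+\kappa.$$
For large $N$, we have $\kappa\le1/(N\log^AN)$. Let $Z$ be standard Gaussian in $\mathbb R^w$ and let $T=\|Z\|$. Call the block

- readable if $T\le\rho_0$;
- exposed if $T\le\rho_1$;
- marked if $\rho_1-1/N<T\le\rho_1$.

By Stirling's formula, the density of $T-\sqrt w$ converges locally uniformly to $\pi^{-1/2}e^{-u^2}$. Hence, for large $N$, the density $\chi$ of $T$ lies between $1/4$ and $1$ on $[\sqrt w-\frac12,\sqrt w+\frac12]$. Also, $\mathbb P(T\le\rho_1)\to1/2$. The hypotheses of Lemma 2 therefore hold.

We need two noise laws:

- $\lambda_1$ is the law of $Z$ given $\rho_1<T\le2\sqrt w$;
- $\lambda_2$ is the law of the pushed vector $Z+Z/(NT)$ given that the block is marked.

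Both are rotation invariant and concentrated on $\rho_1<\|z\|\le2\sqrt w$. Write $\varphi(\rho)=(2\pi)^{-w/2}e^{-\rho^2/2}$. Their densities satisfy
$$\|\lambda_i\|_\infty\le16N\varphi(\rho_1).\tag{7}$$
For $\lambda_1$, this holds because the conditioning event has probability at least $1/5$. For $\lambda_2$, note that a rotation invariant law whose radius has density $f$ has density $\varphi(\rho)f(\rho)/\chi(\rho)$ at radius $\rho$. Here $f\le4N$, $\chi\ge1/4$ and $\rho>\rho_1$.

Let $q\in(N^2,2N^2]$ be prime. Let $\Lambda=w^{3/2}$, and let $\mathcal U$ be the uniform law on $[0,\Lambda]^w$.

**Lemma 3.** *There are disjoint finite sets of codewords in $[0,\Lambda]^w$, one for each $a\in\mathbb F_q$, whose uniform laws $\nu_a$ satisfy the following for every $a$.*

*(a) If $X\sim\nu_a$ is independent of $Z$, the probability that a codeword other than $X$, from any of the sets, lies within $\rho_0$ of $X+Z$ is at most $N^{-50}$.*

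*(b) $\mathrm{TV}(\nu_a*\lambda_i,\ \mathcal U*\lambda_i)\le N^{-50}$ for $i=1,2$.*

*Proof.* For each $a$, draw $M=\lceil N^{110}\varphi(\rho_1)\Lambda^w\rceil$ independent points from $\mathcal U$. All the points are almost surely distinct. Since $\varphi(\rho_1)\Lambda^w\ge1$ for large $N$, we have $M\le2N^{110}\varphi(\rho_1)\Lambda^w$.

A ball of radius $\rho_0$ has volume at most $1/\varphi(\rho_0)$, because the Gaussian density is at least $\varphi(\rho_0)$ on the centered ball. Also, $\varphi(\rho_1)/\varphi(\rho_0)\le e^{-\kappa\sqrt w}=N^{-200}$. The probability in (a) thus has expectation at most
$$\frac{qM}{\Lambda^w\varphi(\rho_0)}\le4N^{-88}.$$

For (b), the density of $\nu_a*\lambda_i$ at each point is an average of $M$ independent terms. Its mean is the density of $\mathcal U*\lambda_i$, and its variance integrates to at most $\|\lambda_i\|_2^2/M\le\|\lambda_i\|_\infty/M$. Both densities vanish outside a cube of volume $(\Lambda+4\sqrt w)^w\le e^4\Lambda^w$. By Cauchy–Schwarz and (7),
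$$\mathbb E\,\|\nu_a*\lambda_i-\mathcal U*\lambda_i\|_1\le\Big(\frac{e^4\Lambda^w\cdot16N\varphi(\rho_1)}{M}\Big)^{1/2}\le4e^2N^{-54}.$$
The sum of the $3q$ quantities in (a) and (b) has expectation $O(N^{-52})$. Some choice of codewords therefore makes all of them at most $N^{-50}$. ∎

### A.4 The basic pair of mixtures

**Proposition 2.** *There are a dimension $D\le N^4\log^CN$, finitely supported laws $\pi_1,\pi_2$ on $\mathbb R^D$, and a measurable $f:\mathbb R^D\to\{1,2\}$ such that*
$$\mathbb P(f(x+Z)\ne y)\le\tfrac1{100}\ \text{ for all }x\in\operatorname{supp}\pi_y,\qquad W_2(\pi_1*\gamma_1,\pi_2*\gamma_1)\le\frac{C\sqrt{\log N}}N.$$

*Proof.* Take the formula of Lemma 2 and assign a block of $w$ coordinates to each leaf. Then $D=wJ\le N^4\log^CN$. For large $N$, we have $w,J\le N^3$ and $D\le N^5$.

Given $y\in\{1,2\}\subset\mathbb F_q$, draw shares $(a_j)$ by Lemma 1. Given the shares, draw the blocks $X_j\sim\nu_{a_j}$ independently. Call the law of this vector $\pi_y^0$. The noise $Z=(Z_j)$ is independent of the shares and of $X$.

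**Decoding.** If exactly one codeword lies within $\rho_0$ of an observed block, read its symbol. Otherwise, erase the block. Let $f$ be the secret reconstructed from the symbols read. If this does not produce a value in $\{1,2\}$, let $f=1$.

By Lemma 3(a), except with probability $JN^{-50}$, no block has a wrong codeword within $\rho_0$. In that case the symbols read are exactly the shares of the readable blocks. By Lemmas 1 and 2(a), for $X\sim\pi_y^0$,
$$\mathbb P(f(X+Z)\ne y)\le2N^{-47}.\tag{8}$$

**Pushing the noise.** Let the *pattern* of $Z$ record, for each $j$, which of the intervals
$$[0,\rho_1-1/N],\qquad(\rho_1-1/N,\rho_1],\qquad(\rho_1,2\sqrt w],\qquad(2\sqrt w,\infty)$$
contains $\|Z_j\|$. The pattern determines the exposed blocks and the marked blocks. Call it *good* if the last interval does not occur and the event of Lemma 2(b) holds. By (4), the pattern is good except with probability $N^{-50}+Je^{-w/2}\le N^{-47}$.

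For each good pattern, fix a set $I$ as in Lemma 2(b). Obtain $Z'$ from $Z$ by pushing each block in $I$ outward by $1/N$. If the pattern is not good, put $Z'=Z$. Then $Z'$ is a function of $Z$ alone, and
$$\|Z'-Z\|\le C\sqrt{\log N}/N.\tag{9}$$

**The pushed samples hide the label.** Condition on a good pattern, and let $S$ be the set of exposed blocks outside $I$. The blocks $Z_j'$ are independent of each other, of the shares and of $X$. For $j\notin S$, the law of $Z_j'$ is $\lambda_1$ or $\lambda_2$.

Given also the shares, $X+Z'$ has a product law with factors $\nu_{a_j}*\mathrm{Law}(Z_j')$. Replace $\nu_{a_j}$ by $\mathcal U$ for every $j\notin S$. By Lemma 3(b), this changes the law by at most $JN^{-50}$ in total variation. The new product depends on the shares only through $(a_j)_{j\in S}$. Since $S$ does not satisfy the formula, the law of these shares does not depend on $y$.

Averaging over the shares and the pattern gives
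$$\mathrm{TV}\big(\pi_1^0*\mathrm{Law}(Z'),\ \pi_2^0*\mathrm{Law}(Z')\big)\le3N^{-47}.$$

**Removing bad points.** Let $\pi_y$ be $\pi_y^0$ conditioned on the points $x$ with $\mathbb P(f(x+Z)\ne y)\le1/100$. By (8) and Markov's inequality, $\mathrm{TV}(\pi_y,\pi_y^0)\le200N^{-47}$. The laws $P_y=\pi_y*\mathrm{Law}(Z')$ therefore satisfy $\mathrm{TV}(P_1,P_2)\le N^{-40}$.

**From total variation to transport.** We have $\|X\|\le\Lambda\sqrt D\le N^7$ and $(\mathbb E\|Z'\|^4)^{1/4}\le N^7$. Take a maximal coupling $(V_1',V_2')$ of $P_1$ and $P_2$. By Cauchy–Schwarz,
$$W_2(P_1,P_2)^2\le\big(\mathbb E\|V_1'-V_2'\|^4\big)^{1/2}\,\mathbb P(V_1'\ne V_2')^{1/2}\le16N^{14}N^{-20}.$$
By (9), $W_2(\pi_y*\gamma_1,P_y)\le C\sqrt{\log N}/N$ for both labels. The triangle inequality completes the proof. ∎

### A.5 Proof of Theorem 1

Let $\beta_0$ be a small absolute constant. If $\beta>\beta_0$, take point masses at $\pm Re_1$ and classify by the sign of the first coordinate. This certifies $R$, and the noisy classes are at distance $2R\le\Delta$ for a large enough $C$.

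Now let $\beta\le\beta_0$. Rescale so that $\sigma_\theta=1$. Then $1\le\sigma^2\le1+2\theta$. Put
$$r=R/\sigma,\qquad \ell=\lceil3r^2\rceil\le4r^2,\qquad D_*=(100\beta)^{-2}.$$
Apply Proposition 2 with $N=(D_*/\log^CD_*)^{1/4}$, where $C$ is the exponent in that proposition. This $N$ is large enough when $\beta_0$ is small, and it gives $D\le D_*$. Since $\beta\ge r/\sqrt d$, we have $\ell D\le d$. Let $\mu_y=\pi_y^{\otimes\ell}$, padded with zero coordinates.

**Certification.** By (2) in dimension $D$, raising the noise from $1$ to $\sigma$ changes the error of $f$ by at most $\theta\sqrt D\le1/100$. Apply $f$ to each of the $\ell$ copies and take the majority, breaking ties in favor of label $1$. At any point of $\operatorname{supp}\mu_y$, the copies err independently, each with probability at most $1/50$. By (5), the majority errs with probability at most
$$2^\ell\,50^{-\ell/2}\le e^{-\ell}\le e^{-3r^2}\le\bar\Phi(r).$$

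**Transport.** Couple the copies independently, and use the same noise on the padding. This gives
$$W_2(\mu_1*\gamma_1,\mu_2*\gamma_1)\le\sqrt\ell\,\frac{C\sqrt{\log N}}{N}\le CR\sqrt\beta\,\log^C(3+1/\beta).$$
For $s>1$, add the same independent Gaussian vector to both sides of the coupling. ∎

### A.6 Proof of Theorem 2

We first refine (2) for rare events.

**Lemma 4.** *Let $1\le r\le\sqrt d$, and let $g:\mathbb R^d\to[0,1]$ be measurable with $\mathbb E\,g(Z)\le\bar\Phi(r)$. If $0\le u\le r$ and $t=1+u/(20\sqrt d)$, then $\mathbb E\,g(\sqrt tZ)\le\bar\Phi(r-u)$.*

*Proof.* We may assume that $g$ is not zero almost everywhere. For $t\ge1$, write $\varepsilon(t)=\mathbb E\,g(\sqrt tZ)=\bar\Phi(v(t))$. Differentiating the Gaussian density gives
$$\varepsilon'(t)=\frac1{2t}\,\mathbb E\big[g(\sqrt tZ)(\|Z\|^2-d)\big].$$
Among $[0,1]$-valued functions with mean $\varepsilon$, this expectation is largest for the indicator of the upper tail of $\|Z\|^2$ of probability $\varepsilon$. Put $m=1+\log(1/\varepsilon)$. By (4) and Jensen's inequality,
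$$\varepsilon'\le\int_0^\varepsilon\Big(\sqrt{d\log(1/z)}+\log(1/z)\Big)dz\le\varepsilon\big(\sqrt{dm}+m\big).$$
Whenever $0\le v\le r$, (5) gives $m\le4(1+v)^2$ and $\varepsilon\le2\phi(v)/(1+v)$. Therefore
$$-v'=\frac{\varepsilon'}{\phi(v)}\le4\sqrt d+8(1+v)\le20\sqrt d.$$
Since $v(1)\ge r$, the function $v$ cannot fall below $r-u$ within time $u/(20\sqrt d)$. ∎

*Proof of Theorem 2.* Rescale so that $\sigma=1$. Put
$$\tau^2=\theta+\frac{\eta R}{40\sqrt d}\ge\frac{\eta\beta}{40},\qquad a=R\sqrt{\eta/12},\qquad H=\tilde F^\tau.$$
Since $2/(\tau a)\le44/(\eta R\sqrt\beta)$, it suffices to find a suitable $G$ with $L(G)\le2/(\tau a)$.

Suppose $\tilde F_y^1(x)\ge\Phi(R)$. Smoothing $H$ with variance $1-\theta$ is the same as smoothing $F$ with variance $1+\eta R/(40\sqrt d)$. Lemma 4, applied to $g=1-F_y(x+\cdot)$, gives
$$1-\tilde H_y^{\sigma_\theta}(x)\le\bar\Phi(R-\eta R/2).\tag{10}$$

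If $a<1$, take $G=H$. It is $1/\tau$-Lipschitz by (1), and (10) gives the conclusion.

If $a\ge1$, let $\psi_k$ be $\Phi^{-1}(H_k)/a$ clipped to $[0,1]$. By (1), each $\psi_k$ is $1/(\tau a)$-Lipschitz. At any point, at most one $H_k$ exceeds $1/2$, so at most one $\psi_k$ is positive. Hence
$$G_k=\psi_k+\frac{1-\max_j\psi_j}{c}$$
defines a base classifier with $L(G)\le2/(\tau a)$. Moreover,
$$1-G_y\le\mathbf 1\{H_y<\Phi(a)\}\le\frac{1-H_y}{\bar\Phi(a)}.$$
By (10), (5) and $(1-\eta)R\ge R/2$,
$$1-\tilde G_y^{\sigma_\theta}(x)\le e^{3a^2}e^{-\eta R^2/4}\,\bar\Phi((1-\eta)R)=\bar\Phi((1-\eta)R).\qquad∎$$

### A.7 Proof of Proposition 1

Rescale so that $s=1$. Let $\mathrm{ramp}(u)=\mathbb P(U\le u)$ and $\Psi(t)=\mathbb E\,\mathrm{ramp}(t+Z)$. Put $t_0=R_{\rm ramp}>0$, so that $\Psi(t_0)=p$.

The score $z\mapsto\mathrm{ramp}(z_1)$ is $L$-Lipschitz. Its smoothed value is $p$ at $t_0e_1$ and $1/2$ at the origin. Hence no valid radius depending only on $(p,L,s)$ exceeds $t_0$. Also, $p\ge\Phi(t_0-\frac1{2L})$, which gives $t_0\le R_{\rm mono}+\frac1{2L}$.

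It remains to treat the radii of Delattre et al. (2025). Let $\xi=\Phi^{-1}\circ\Psi$, an odd function. Their radii divide $\Phi^{-1}(p)$ by a supremum over $B(x,\rho)$, and the expression in that supremum equals $\xi'(t_0)$ at the center. This follows by substituting $s_0=-t_0-\frac1{2L}$ in their Theorem 2; by symmetry, the other class gives the same value. Both radii are therefore at most $\xi(t_0)/\xi'(t_0)$, and we must show that $\xi'(t_0)\ge\xi(t_0)/t_0$.

Since $1/2<\Psi(t_0)<\Phi(t_0)$, the number $a=t_0/\xi(t_0)$ exceeds $1$. Put
$$\omega(u)=\mathrm{ramp}(u)-\Phi\big(u/\sqrt{a^2-1}\big).$$
This function is odd, convex on $[0,\frac1{2L}]$ and positive beyond that interval. So, for some $u_0\ge0$, it is nonpositive on $[0,u_0]$ and nonnegative on $[u_0,\infty)$. Now
$$E(t):=\Psi(t)-\Phi(t/a)=\mathbb E\,\omega(t+Z)=2\phi(t)\int_0^\infty\omega(u)e^{-u^2/2}\sinh(tu)\,du,$$
and $E(t_0)=0$. The function $k(u)=u\coth(t_0u)$, extended continuously to $0$, is increasing. Hence
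$$E'(t_0)=2\phi(t_0)\int_0^\infty\omega(u)e^{-u^2/2}\sinh(t_0u)\big(k(u)-k(u_0)\big)\,du\ge0.$$
Thus $\Psi'(t_0)\ge\phi(t_0/a)/a$, which is the inequality $\xi'(t_0)\ge1/a=\xi(t_0)/t_0$. ∎
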